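# Learning an Almost Stable Matching from Θ(n/ε) Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must match $n$ men to $n$ women, and can discover their preferences only by asking an agent to compare two partners. An exactly stable matching is known to require $\Omega(n^2)$ queries. Gonczarowski, Nisan, Ostrovsky and Rosenbaum asked whether $o(n^2)$ bits of communication suffice when $\varepsilon n^2$ blocking pairs are tolerated. We show that they do, and we determine the optimal rate in large markets. Our algorithm succeeds with probability $1-\delta$ after $O((n+\log(1/\delta))/\varepsilon)$ comparisons in expectation, once $n$ exceeds a fixed polynomial in $1/\varepsilon$. This holds even if every comparison has its own unknown error rate of up to $1/3$. We prove a matching lower bound for noiseless comparisons, whose $n/\varepsilon$ term applies to all randomized communication protocols. In smaller markets, the upper bound loses only a factor $\log^3(1/\varepsilon)$.

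## 1 INTRODUCTION

A stable matching pairs the two sides of a market so that no two agents prefer each other to their assigned partners (Gale and Shapley 1962). Two agents who do are called a *blocking pair*. In school choice, hiring and online platforms, preferences are rarely available as complete lists. They have to be learned, often from unreliable answers.

Exact stability is expensive to learn. Gonczarowski et al. (2019) proved that it requires $\Omega(n^2)$ bits of communication between the two sides, and hence $\Omega(n^2)$ comparisons. Their bound extends to matchings that share most of their pairs with a stable matching. It does not cover the common relaxation that allows $\varepsilon n^2$ blocking pairs, and they left open whether this relaxation can be solved with $o(n^2)$ communication.

We treat this as an active PAC learning problem. The hypothesis is a matching, its error is the fraction of pairs that block it, and the data are noisy comparisons chosen by the learner. We show that the sample complexity in large markets is

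$$\Theta\left(\frac{n+\log(1/\delta)}{\varepsilon}\right).$$

*The **main difficulty** is that this budget allows only a constant number of noisy answers for each of the $n/\varepsilon$ pairs that have to be examined.* Two natural approaches exceed it.

The first samples pairs at random, sorts each agent's sampled partners, and runs deferred acceptance. Occam's razor shows that $O((n/\varepsilon)\log n)$ pairs are enough, which already answers the qualitative question. However, the sample size, the sorting and the correction of noise each cost a logarithmic factor.

The second gives each agent a threshold and sorts only the pairs that clear the thresholds of both members. Suitable thresholds depend on the outcome that we are trying to compute. Even if they were given, checking one member reliably before turning to the other would cost $\log(1/\varepsilon)$ on every pair that only the second member rejects.

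Our **contributions** are as follows.

*1. Lower bound.* Every learner needs $\Omega(\min\{n^2,(n+\log(1/\delta))/\varepsilon\})$ comparisons. Every randomized protocol needs $\Omega(\min\{n^2,n/\varepsilon\})$ bits.

*2. Algorithm and upper bound.* We predict thresholds by solving a fractional version of deferred acceptance on a small pilot market. Each sampled pair is then tested on both sides at once and dropped as soon as either test fails. In large markets, this removes all three logarithmic factors.

### 1.1 Related Work

Quadratic query lower bounds for stable matching go back to Ng and Hirschberg (1990). Drummond and Boutilier (2013) study preference elicitation for approximately stable matchings, and Emamjomeh-Zadeh, Gonczarowski and Kempe (2020) study learning from blocking pairs. Bandit formulations give guarantees in terms of utility gaps (Liu, Mania and Jordan 2020; Athanasopoulos, George and Dimitrakakis 2026).

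Matchings with few blocking pairs can be found in few distributed rounds (Floréen et al. 2010; Ostrovsky and Rosenbaum 2015; Chang and Chatterjee 2026). Like these works, we stop deferred acceptance early. Their measure is the number of rounds, and agents may consult their entire lists. The Occam argument above is standard (Blumer et al. 1987), and related notions of PAC stability have been studied for hedonic games (Sliwinski and Zick 2017).

Our analysis uses the nonexpansiveness of stable matching dynamics, due to Feder (1992), in the order-preserving form of Crandall and Tartar (1980). The fractional process is close to the continuum model of Arnosti (2022). The lower bound uses the information method of Bar-Yossef et al. (2004).

Random-walk tests are standard in noisy computation (Feige et al. 1994). Cai and Kandasamy (2025) interleave feasibility and performance tests in constrained best arm identification, so that an arm is removed by the cheaper one. Our filter interleaves its two tests in the same way, and then calibrates its acceptance probability. Separating search from verification to obtain an additive $\log(1/\delta)$ follows Karnin (2016).

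## 2 PROBLEM SETUP

There are $n$ men and $n$ women. Each agent $a$ has an unknown strict order $\succ_a$ on the other side and prefers any partner to none. We apply the same notation to pairs, so that $(m,w')\succ_m(m,w)$ means $w'\succ_m w$. A pair *blocks* a matching if both members strictly prefer each other to their outcomes in it. A matching is *$\varepsilon$-stable* if at most $\varepsilon n^2$ pairs block it.

A *comparison* names an agent $a$ and two partners $b,b'$, and reports whether $b\succ_a b'$. Each triple $(a,b,b')$ has a fixed, unknown error probability in $[0,1/3]$. All answers are independent, including answers to repeated comparisons.

An algorithm chooses comparisons adaptively and then outputs a matching. It is *$(\varepsilon,\delta)$-correct* if, on every instance, the output is $\varepsilon$-stable with probability at least $1-\delta$. Its *sample complexity* is the largest expected number of comparisons over all instances.

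In the communication model, one party knows the men's lists and the other knows the women's. The output is determined by their transcript and the public coins. A comparison can be simulated with one bit. All constants hidden in asymptotic notation are absolute.

## 3 LOWER BOUND

Suppose that the women come in about $1/\varepsilon$ types, and that each man has mutual interest with at most one type. A matching with few blocking pairs must find that type for most of the men who have one. Each such search is a set intersection problem on about $1/\varepsilon$ elements.

**Theorem 1.** *Let $\varepsilon\le10^{-7}$, $\delta\le1/4$ and $n\ge10^7$. Even with noiseless comparisons, every $(\varepsilon,\delta)$-correct algorithm has sample complexity*

$$\Omega\left(\min\left\{n^2,\ \frac{n+\log(1/\delta)}{\varepsilon}\right\}\right).$$

*Every $(\varepsilon,\delta)$-correct protocol communicates $\Omega(\min\{n^2,n/\varepsilon\})$ bits in expectation on some input.*

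In particular, deterministic algorithms need $\Omega(n^2)$ comparisons even for constant $\varepsilon$. Complete proofs appear in the Appendix.

## 4 ALGORITHM AND UPPER BOUND

Let $D$ be the smallest fourth power of an integer with $D\ge C_0/\varepsilon$, where $C_0$ is a large constant. Set

$$p=D/n,\quad s=D^{11},\quad R=D^2,\quad T=D^{3/2},\quad L=D^{1/2},\quad \gamma=D^{-30},\quad \ell=\lceil18\ln(1/\gamma)\rceil .$$

A *reliable comparison* is the majority of $\ell$ answers. By Hoeffding's inequality, it errs with probability at most $\gamma$. Every comparison made outside the following subroutine is a reliable one.

**Testing two claims.** A *claim* is a statement decided by one comparison. Claims whose truth is already known are answered without a query.

A *race* between two claims keeps a counter for each, starting at zero. In each step it queries both claims, adding $1$ to a counter for the answer "true" and $-1$ for "false". The race fails as soon as either counter is negative. It passes if it survives $\ell$ steps.

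The subroutine FILTER runs one race and rejects if that race fails. Otherwise it runs fresh races until $\ell$ of them have passed or $8\ell$ have been run. If $Z$ fresh races were run, it accepts with probability $Z/(8\ell)$.

**Fractional deferred acceptance.** Give each pair $e$ a weight $P_e\in[0,1]$, and write $\|x\|_P=\sum_eP_e|x_e|$. For a vector $x$ with entries in $[0,1]$ and a pair $e=(m,w)$, define

$$h^P_e(x)=\prod_{f\succ_we}(1-P_fx_f),\qquad r^P_e(x)=x_e\big(1-h^P_e(x)\big),$$

$$H^P_w(x)=\sum_{e\ni w}P_ex_eh^P_e(x)=1-\prod_{e\ni w}(1-P_ex_e).$$

If $e_1,\dots,e_n$ are the pairs of a man from best to worst, let

$$\Psi_P(r)_{e_1}=1,\qquad \Psi_P(r)_{e_{j+1}}=(1-P_{e_j})\Psi_P(r)_{e_j}+P_{e_j}r_{e_j}.\tag{1}$$

One round is the map $\Phi_P(x)=\Psi_P(r^P(x))$. Informally, $P_e$ is the chance that $e$ is available and $x_e$ is the chance that the man has reached $e$. Then $h_e$ is the chance that the woman has no better offer, and $H_w$ is the chance that she holds an offer.

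---

**Algorithm 1: PROPOSE** (for $n\ge D^{22}$)

1. **Pilot.** Draw $s$ men and $s$ women uniformly without replacement, and sort their lists restricted to this pilot market. Let $P'_e=D/s$ on pilot pairs and $P'_e=0$ elsewhere. Let $\hat u=\Phi_{P'}^R(0)$. The first $L$ men drawn are the *landmarks*.
2. **Reserves.** For each woman $w$ and landmark $m$, locate $w$ in the sorted pilot list of $m$ by binary search. This determines $\hat u_{mw}$. Mark $m$ for $w$ with probability $\hat u_{mw}$. Her *reserve* $\theta_w$ is her second favorite marked landmark, if there are two. A pair $(m,w)$ is *admissible* if $w$ has no reserve or $m\succeq_w\theta_w$.
3. **Pivots.** For each man $m$, draw $D^{1/4}$ women independently and uniformly. His *pivot* $c_m$ is his favorite admissible one, if any. His *upper part* consists of the women he strictly prefers to $c_m$, or of all women if he has no pivot. The others form his *lower part*.
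4. OPEN the upper part of every man.
5. Draw $\tau$ uniformly from $\{1,\dots,T\}$ and run $\tau$ rounds of deferred acceptance. In a round, every free man makes an offer to the next woman on his list, if there is one. Every woman then keeps her best offer. If a man needs to make an offer and has exhausted his upper list, first OPEN his lower part, unless it is already open.
6. Return the held offers, pairing the remaining agents arbitrarily.

**OPEN** a part of man $m$: make each woman $w$ a candidate independently with probability $8p$. For each candidate, run FILTER on the claims "$(m,w)$ is admissible" and "$w$ lies in this part". Sort the accepted women and append them to his list, omitting duplicates.

---

If $n<D^{22}$, PROPOSE instead samples each pair with probability $\min\{1,25D\ln D/n\}$. It sorts the sampled lists, runs deferred acceptance to completion, and pairs the remaining agents arbitrarily.

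---

**Algorithm 2.** For $j=1,2,\dots$:

1. Obtain a matching $M$ from a fresh run of PROPOSE.
2. Draw $J_j=\lceil C_1\varepsilon^{-1}\ln(2^{j+3}/\delta)\rceil$ independent uniform pairs, where $C_1$ is a large constant. For each, run FILTER on the two claims that together say that the pair blocks $M$.
3. Return $M$ if at most $\varepsilon J_j/16$ pairs are accepted.

---

### 4.1 Upper bound

**Theorem 2.** *For $\varepsilon,\delta\in(0,1/2)$, Algorithm 2 is $(\varepsilon,\delta)$-correct. There is a constant $C$ such that, if $n\ge(C/\varepsilon)^{22}$, its sample complexity is*

$$O\left(\frac{n+\log(1/\delta)}{\varepsilon}\right).$$

*For every $n$, its sample complexity is $O\big((n\log^3(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$.*

Together, the two theorems give the optimal rate.

**Corollary 2.1.** *Let $\varepsilon\le10^{-7}$, $n\ge(C/\varepsilon)^{22}$ and $e^{-\varepsilon n^2}\le\delta\le1/4$. With or without noise, the optimal sample complexity is $\Theta((n+\log(1/\delta))/\varepsilon)$. For constant $\delta$, the public-coin communication complexity is $\Theta(n/\varepsilon)$.*

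**The remaining gap in small markets.** When $1/\varepsilon\le n<(C/\varepsilon)^{22}$, our bounds at constant confidence differ by $O(\log^3(1/\varepsilon))$. We have not optimized the exponent 22. We also do not decide whether an exactly stable matching can be found with $O(n^2)$ noiseless comparisons.

**Proof sketch of Theorem 2.** Let $u$ be the result of $R$ fractional rounds on the whole market with all weights equal to $p$. This vector is nearly a fixed point. Errors accumulate only additively under $\Phi$, so the pilot approximates $u$. As a result, the reserves are low enough to leave $u$ nearly fixed, and high enough to exclude all but $O(n\sqrt D)$ of its offers. The actual rounds follow the fractional map in expectation, so they make few offers and leave $O(n^2/D)$ blocking pairs. All but an $O(D^{-1/4})$ fraction of the candidates fail one of their two claims, and each of these costs $O(1)$.

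## 5 CONCLUSION

Allowing an $\varepsilon$ fraction of blocking pairs reduces the cost of learning a stable matching from quadratic to linear in $n$. In large markets the optimal rate is $(n+\log(1/\delta))/\varepsilon$, and comparison noise changes it by only a constant factor. Removing the logarithmic gap when $1/\varepsilon$ is close to $n$ remains open.

# Appendix

## A Notation Table

| Symbol | Meaning in the upper bound |
|---|---|
| $P^\circ$ | weight $p$ on every pair |
| $P'$ | weight $D/s$ on pilot pairs, zero elsewhere |
| $P$ | from Section C.3 on, weight $p$ on admissible pairs, zero elsewhere |
| $u,\ \hat u$ | $\Phi_{P^\circ}^R(0)$ and $\Phi_{P'}^R(0)$ |
| $B$ | a graph, viewed as a vector of $0/1$ weights |
| $X_t,\ \bar x_t$ | $\Phi_B^t(0)$ and its mean over $B$ |
| $\beta$ | sum of $1-H_w^P(u)$ over women with a reserve |

## B Proof of lower bound (Theorem 1)

If $\varepsilon<1/n$, replace it by $1/n$. We may therefore assume $\varepsilon\ge1/n$.

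**Strategy.** We first prove the communication bound, which implies the $n/\varepsilon$ term for comparisons. A separate argument gives the term in $\delta$.

### B.1 The term $n/\varepsilon$

Stop the protocol after twelve times its worst-case expected cost. It then succeeds with probability at least $2/3$ and sends at most some number $K$ of bits. We show that $K=\Omega(n/\varepsilon)$.

**The instances.** Let $k=\lfloor10^{-5}/\varepsilon\rfloor\ge100$ and $N=k\lfloor n/(4k)\rfloor$, so that $n/5\le N\le n/4$. There are $2N$ *real* men and $N$ *real* women. The real women are split equally into $k$ types. All other agents are *dummies*.

Each real man $m$ and type $j$ have a *cell* of two bits. The first says whether $m$ likes the women of type $j$, and the second says whether they like him. A real agent ranks liked real agents first, then dummies, then disliked real agents. A dummy ranks real agents above dummies. All remaining ties are broken by a fixed order.

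For each cell independently, a fair *switch* selects one of its two bits. That bit is uniform and the other is zero. Then each real man, independently with probability $1/2$, is *planted* at a uniform type, and the corresponding cell is overwritten with $(1,1)$.

**A correct protocol finds many planted types.** Call a matched pair of real agents *good* if they like each other, and *bad* otherwise. Let $g$ and $b$ count these pairs in an $\varepsilon$-stable matching.

On each side, at least $n-3N\ge n/4$ dummies have no real partner. An agent who dislikes their real partner blocks with all such dummies on the other side. Hence $b\le4\varepsilon n$.

Let $N_j$ be the number of men planted at $j$. Among agents without a real partner, count the men planted at $j$ and the women of type $j$, and let $v_j$ be the smaller count. These agents form at least $v_j^2$ blocking pairs. By Cauchy–Schwarz,

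$$N-g-2b-\sum_j|N_j-N/k|\ \le\ \sum_jv_j\ \le\ n\sqrt{\varepsilon k}.$$

Here $2b+n\sqrt{\varepsilon k}\le0.02N$. Each $N_j$ is binomial with mean $N/k$, so $\mathbb E\sum_j|N_j-N/k|\le\sqrt{Nk}\le0.01N$. Therefore the protocol's output satisfies

$$\mathbb Eg\ge\tfrac23(0.98N)-0.01N\ge0.6N.$$

Let $A_{mj}$ be the event that $m$ is matched to a woman of type $j$. Averaging over the $2Nk$ cells gives

$$\operatorname*{avg}_{m,j}\ \Pr(A_{mj}\mid m\text{ planted at }j)\ge0.6.\tag{2}$$

For a fixed $m$, the events $A_{mj}$ are disjoint. A cell of an unplanted man equals $(0,0)$ with probability $1/2$. Thus

$$\operatorname*{avg}_{m,j}\ \Pr\big(A_{mj}\mid m\text{ unplanted, cell }(m,j)=(0,0)\big)\le2/k.\tag{3}$$

**Information.** Let $\Pi$ be the transcript together with the public coins. Let $W$ record all switches and all planting decisions. The cells are independent given $W$, so

$$K\ge I(\Pi;\text{all cells}\mid W)\ge\sum_{m,j}I(\Pi;\text{cell }(m,j)\mid W).$$

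Fix a cell $(m,j)$. Condition on all of $W$ except its switch, with $m$ unplanted. Let $\Pi^{00},\Pi^{01},\Pi^{10},\Pi^{11}$ be the laws of $\Pi$ when this cell is set to each of its four values. The two parties' remaining inputs are independent and can be treated as private randomness. By the facts in Appendix D, the information about the cell, averaged over its switch, is at least

$$\tfrac12\big[\mathsf h^2(\Pi^{00},\Pi^{10})+\mathsf h^2(\Pi^{00},\Pi^{01})\big]\ge\tfrac14\mathsf h^2(\Pi^{10},\Pi^{01})=\tfrac14\mathsf h^2(\Pi^{00},\Pi^{11})\ge\tfrac18\mathrm{TV}(\Pi^{00},\Pi^{11})^2.$$

Averaging $\Pi^{11}$ and $\Pi^{00}$ over the conditioning gives the laws in (2) and (3). The total variation distance is therefore at least $1/2$ on average over cells and conditionings. A man is unplanted with probability $1/2$, so Jensen's inequality yields

$$K\ge2Nk\cdot\tfrac12\cdot\tfrac18\cdot\tfrac14=\Omega(n/\varepsilon).$$

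### B.2 The term $\log(1/\delta)/\varepsilon$

Let $Q$ be the sample complexity. If $4Q+n>n^2/2$, we are done, so assume otherwise.

Fix any noiseless market. With probability at least $1/2$ over its coins, the algorithm makes at most $2Q$ comparisons on it. Fix such coins. Call a pair *touched* if it is one of the two pairs in a comparison or belongs to the output. At most $4Q+n$ pairs are touched.

Form a set $S$ by including each pair independently with probability $4\varepsilon$. Obtain a new market by moving the pairs of $S$ above all other pairs in both members' lists. With probability at least $e^{-8\varepsilon(4Q+n)}$, the set $S$ contains no touched pair. In that case the algorithm returns the same matching, and every pair of $S$ blocks it.

Conditioned on this event, $|S|$ is binomial with mean at least $2\varepsilon n^2\ge8$. By Chebyshev's inequality, $|S|>\varepsilon n^2$ with probability at least $1/2$. Hence $\delta\ge\frac14e^{-8\varepsilon(4Q+n)}$, that is,

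$$4Q+n\ge\frac{\ln(1/(4\delta))}{8\varepsilon}.$$

Combining this with $Q=\Omega(n/\varepsilon)$ proves the theorem. ∎

## C Proof of upper bound (Theorem 2)

The main step is the following guarantee.

**Lemma 3.** *The output of PROPOSE has $O(n^2/D)$ blocking pairs in expectation. Its expected cost is $O(nD)$ if $n\ge D^{22}$, and $O(nD\log^3D)$ otherwise.*

**Proof organization.** Section C.1 analyzes FILTER, deduces Theorem 2 from Lemma 3, and treats small markets. Section C.2 gives deterministic properties of $\Phi$, and Section C.3 analyzes the reserves. Section C.4 studies an error-free run. Section C.5 accounts for errors and counts comparisons.

### C.1 The filter and the proof of correctness

**Lemma 4.** *If both claims are true, FILTER accepts with probability in $[(1-\gamma)/8,\,1/8]$ and uses $O(\ell^2)$ comparisons. Otherwise it accepts with probability at most $\gamma$ and uses $O(1)$ comparisons in expectation.*

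*Proof.* The cost is always $O(\ell^2)$. The counter of a false claim has drift at most $-1/3$, so it reaches $-1$ within three steps in expectation. It is nonnegative after $\ell$ steps with probability at most $e^{-\ell/18}\le\gamma$. This gives the acceptance bound and an expected cost of $O(1+\gamma\ell^2)=O(1)$.

By the gambler's ruin formula, the counter of a true claim ever reaches $-1$ with probability at most $1/2$. If both claims are true, a race therefore passes with some probability $q\ge1/4$. Let $Z^*$ be the number of fresh races needed for $\ell$ passes. Then $\mathbb EZ^*=\ell/q$, and a Chernoff bound gives $\Pr(Z^*>8\ell)\le e^{-\ell/4}\le\gamma$. It follows that $\mathbb E(Z^*-8\ell)_+\le\gamma\ell/q$. The acceptance probability is $q\,\mathbb E\min\{Z^*,8\ell\}/(8\ell)$, which lies in the stated interval. ∎

*Proof of Theorem 2 from Lemma 3.* Let $\varphi$ be the fraction of blocking pairs in a proposed matching. For large $C_0$, we have $\mathbb E\varphi\le\varepsilon/40$ and $\gamma\le\varepsilon/200$.

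By Lemma 4, a test pair is accepted with probability within $\gamma$ of $\varphi/8$. This is below $0.04\varepsilon$ if $\varphi\le\varepsilon/4$, and at least $0.12\varepsilon$ if $\varphi>\varepsilon$. For large $C_1$, Chernoff bounds show that test $j$ errs in either case with probability at most $\delta2^{-j-3}$. Summing over $j$ proves correctness.

By Markov's inequality, $\varphi\le\varepsilon/4$ with probability at least $0.9$. Each iteration therefore stops with probability at least $3/4$. The expected cost of test $j$ is $O(J_j(1+\ell^2\,\mathbb E\varphi))=O(J_j)$. Summing the geometric series and using $D=\Theta(1/\varepsilon)$ gives both bounds. ∎

*Proof of Lemma 3 for $n<D^{22}$.* Merge sort uses $O(nD\log^2D)$ reliable comparisons in expectation. This gives the cost, and shows that all of them are correct except with probability $O(1/D)$. In that case, no sampled pair blocks the result of deferred acceptance.

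There are at most $(n+1)^n\le D^{22n}$ partial matchings. If one of them has more than $n^2/D$ blocking pairs, the sample misses all of these with probability at most $D^{-25n}$. A union bound completes the proof, since pairing unmatched agents never creates a blocking pair. ∎

From now on, $n\ge D^{22}$.

### C.2 Properties of the fractional map

**Lemma 5.** *For any weights $P$, the map $\Phi_P$ is order preserving, and*

$$\|r^P(x)-r^P(y)\|_P+\sum_w|H^P_w(x)-H^P_w(y)|\le\|x-y\|_P.\tag{4}$$

*Moreover, both $\|\Psi_P(r)-\Psi_P(r')\|_P$ and $\sum_m\max_w|\Psi_P(r)_{mw}-\Psi_P(r')_{mw}|$ are at most $\|r-r'\|_P$. In particular, $\Phi_P$ is nonexpansive in $\|\cdot\|_P$.*

*Proof.* Each $r_e^P$ and $H_w^P$ is nondecreasing in $x$, and $\|r^P(x)\|_P+\sum_wH^P_w(x)=\|x\|_P$. Hence (4) is an equality when $x\ge y$. For general $x,y$, compare both with $z=\max(x,y)$ and use $\|z-x\|_P+\|z-y\|_P=\|x-y\|_P$.

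Unrolling (1) gives, for a pair $e$ of man $m$,

$$\Psi_P(r)_e=\prod_{g\succ_me}(1-P_g)+\sum_{f\succ_me}a_{fe}r_f,\qquad a_{fe}=P_f\prod_{f\succ_mg\succ_me}(1-P_g).\tag{5}$$

We have $0\le a_{fe}\le P_f$, and telescoping gives $\sum_eP_ea_{fe}\le P_f$. The remaining claims follow. ∎

For a graph $B$, the iterates $X_t=\Phi_B^t(0)$ describe ordinary deferred acceptance on $B$. For $t\ge1$, we have $X_{t,e}=1$ exactly when every edge that the man prefers to $e$ was rejected before round $t$. This applies whether or not $e$ is an edge. An edge $e$ has been rejected by the end of round $t$ exactly when $r^B_e(X_t)=1$. We call the coordinates belonging to one man his *row*.

An edge has no effect on the run until it is offered. This gives two facts.

- **(F1)** $X_{t,e}$ does not depend on $B_e$.
- **(F2)** If $B_f=1$, then $r_f^B(X_t)$ does not depend on the bits $B_g$ of the pairs below $f$ in the same man's list.

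**Lemma 6.** *Adding one edge to $B$ changes at most $2t$ rows of $X_t$. It changes the sets of offered, rejected and held edges at round $t$ by $O(t)$ elements.*

*Proof.* Let $B'$ be the larger graph, with iterates $X'_t$, and let $d_t=\|X_t-X_t'\|_B$.

First compare $\Phi_{B'}(X'_t)$ with $\Phi_B(X'_t)$. At the woman of the new edge, the only old edge whose rejection can change is her best offer in $B$. This affects one row and at most one coordinate in $B$. At the man of the new edge, only the coordinates after it, up to and including his next edge, can change. This again affects one row and at most one coordinate in $B$.

By Lemma 5, $\Phi_B(X'_t)$ and $\Phi_B(X_t)$ differ in at most $d_t$ rows and at most $d_t$ coordinates in $B$. So $d_{t+1}\le d_t+2$, and at most $d_t+2$ rows differ at time $t+1$. Since $d_0=0$, the claims for rows and offers follow.

By (4) and the first comparison, the rejected edges of $B$ differ in at most $d_t+1$ places. Held edges are those that are offered and not rejected. ∎

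### C.3 The reserves

Let $u_t=\Phi_{P^\circ}^t(0)$ and $u=u_R$. These vectors are deterministic. By Lemma 5, their increments are nonnegative and have nonincreasing norms. These norms sum to at most $nD$. Therefore

$$\|\Phi_{P^\circ}(u)-u\|_{P^\circ}\le nD/R=n/D.\tag{6}$$

In the next lemma, $\hat u$ is defined using the true orders.

**Lemma 7.** *For every woman $w$ and every $i\le L$, the $i$th landmark $m$ satisfies $\mathbb E|\hat u_{mw}-u_{mw}|=O(D^{-3/2})$.*

*Proof.* Fix a vector $x$ and a pair $e=(m,w)$. For a set $A$ of women and a set $A'$ of men, define $F(A,A')\in[0,1]$ as follows. If $m$ prefers no member of $A$ to $w$, then $F=1$. Otherwise, let $w'$ be his least preferred member of $A$ above $w$, and set

$$F(A,A')=x_{mw'}\Big(1-\prod_{m'\in A':\,m'\succ_{w'}m}(1-x_{m'w'})\Big).$$

By (5), $\Phi_{P^\circ}(x)_e$ is the mean of $F$ when every agent is included independently with probability $p$. If $m$ is in the pilot, $\Phi_{P'}(x)_e$ is the mean of $F$ when every pilot agent is included with probability $D/s$. Whether $m$ or $w$ is included does not affect $F$.

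Condition on $m$ being in the pilot, or on both $m$ and $w$ being in it, and ignore the agents conditioned on. Draw two independent samples $(A_1,A'_1)$ and $(A_2,A'_2)$ from the same random pilot. Compare them with two independent samples from the whole market.

In both experiments, the two samples overlap with probability $O(D^2/s)$. In both, the four set sizes are independent binomials, each within total variation $O(D^2/s)$ of $\mathrm{Poisson}(D)$ by Le Cam's inequality. In both, the sets are uniform given their sizes and the sizes of their overlaps. So the experiments are within total variation $O(D^2/s)$.

The first two moments of $\Phi_{P'}(x)_e$ are therefore within $O(D^2/s)$ of $\Phi_{P^\circ}(x)_e$ and its square. Under either conditioning,

$$\mathbb E|\Phi_{P'}(x)_e-\Phi_{P^\circ}(x)_e|=O(D/\sqrt s).\tag{7}$$

Let $\hat u_t=\Phi_{P'}^t(0)$. Nonexpansiveness gives

$$\|\hat u_{t+1}-u_{t+1}\|_{P'}\le\|\hat u_t-u_t\|_{P'}+\|\Phi_{P'}(u_t)-\Phi_{P^\circ}(u_t)\|_{P'}.$$

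The weights $P'$ sum to $sD$. By (7), $\mathbb E\|\hat u_{R-1}-u_{R-1}\|_{P'}=O(RD^2\sqrt s)$.

Given the pilot, the landmark $m$ is uniform among its $s$ men. The row bound in Lemma 5 thus gives $\mathbb E|\hat u_{mw}-\Phi_{P'}(u_{R-1})_{mw}|=O(RD^2/\sqrt s)$. One more use of (7) completes the proof, because $RD^2/\sqrt s=D^{-3/2}$. ∎

From here on, $P$ has weight $p$ on admissible pairs and zero elsewhere. Admissibility refers to the true orders and to the reserves that the algorithm actually chose. Let

$$\beta=\sum_{w\text{ with a reserve}}\big(1-H_w^P(u)\big).$$

**Lemma 8.** *$\mathbb E\|u\|_P=O(n\sqrt D)$ and $\mathbb E\beta=O(n/D)$.*

*Proof.* Fix $w$. Consider an ideal experiment with independent uniform landmarks, marks drawn with probability $u_{mw}$, and no comparison errors. Repeated landmarks count with multiplicity.

The actual reserve can be coupled to equal the ideal one except with probability

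$$O\big(L^2/n+LD^{-3/2}+\gamma s^2\log s\big)=O(1/D).$$

The three terms account for repeated landmarks, differing marks (Lemma 7) and comparison errors. Woman $w$ contributes at most $D$ to $\|u\|_P$ and at most $1$ to $\beta$. It is therefore enough to analyze the ideal experiment.

Starting at zero, lay out consecutive intervals of lengths $u_{mw}/n$ in her order of preference. Drawing and marking a landmark amounts to drawing a uniform point of $[0,1]$, with a mark when the point falls in an interval. Let $V$ be the second smallest of the $L$ points. Let $\mu$ be the total length of the intervals of her admissible men.

We always have $\mu\le V+1/n$. Her expected contribution to $\|u\|_P$ is thus $D\,\mathbb E\mu\le2D/(L+1)+D/n=O(\sqrt D)$.

If she has a reserve, then $\mu\ge V$, and so $1-H_w^P(u)\le e^{-D\mu}\le e^{-DV}$. Since $V$ is the larger of some two of the points,

$$\mathbb Ee^{-DV}\le\binom L2\int_0^12ve^{-Dv}\,dv\le\frac{L^2}{D^2}=\frac1D.\qquad∎$$

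**Lemma 9.** *$\|\Phi_P(u)-u\|_P\le n/D+\beta$.*

*Proof.* Write $v=\Phi_{P^\circ}(u)$, $r=r^{P^\circ}(u)$ and $d=\Phi_P(u)-v$. If $e$ is admissible, so is every pair that its woman prefers to it. Hence $r_e^P(u)=r_e$.

Follow a man's list, extending recursion (1) one step past its end. We have $d_{e_1}=0$, and

$$d_{e_{j+1}}=\begin{cases}(1-p)\,d_{e_j}&\text{if }e_j\text{ is admissible},\\ d_{e_j}+p\,(v_{e_j}-r_{e_j})&\text{otherwise.}\end{cases}$$

Each admissible step reduces $|d|$ by $p|d_{e_j}|$, and the total reduction cannot exceed the total increase. Therefore

$$\|d\|_P\le\sum_{e\text{ inadmissible}}p|v_e-r_e|\le\sum_{e\text{ inadmissible}}p|v_e-u_e|+\sum_{e\text{ inadmissible}}p\,u_eh_e^{P^\circ}(u).$$

At each woman with a reserve, the last sum telescopes to at most $1-H_w^P(u)$. Adding $\|v-u\|_P$ to both sides and applying (6) proves the claim. ∎

### C.4 An error-free run

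Fix the reserves. Let $B$ have independent entries $B_e\sim\mathrm{Bernoulli}(P_e)$. Let $X_t=\Phi_B^t(0)$ and $\bar x_t=\mathbb E_BX_t$.

**Lemma 10.** *For $t\le T$ and $b\in\{0,1\}$,*

$$\sum_{e\text{ admissible}}p\,\Big|\mathbb E\big[X_{t,e}h_e^B(X_t)\mid B_e=b\big]-\bar x_{t,e}h_e^P(\bar x_t)\Big|=O(n/D).\tag{8}$$

*Consequently, $\|\bar x_{t+1}-\Phi_P(\bar x_t)\|_P=O(n/D)$.*

*Proof.* Write $X=X_t$ and $\bar x=\bar x_t$. Fix a woman $w$, and let $Y$ be the $t$th iterate when all her edges are deleted. Then $Y$ is independent of her bits in $B$. For $e\ni w$, put $\alpha_e=\Pr(X_e\ne Y_e)$. By Lemma 6, $\sum_{e\ni w}\alpha_e\le2tD$.

*Replacing $X$ by $Y$.* We have $X_eh_e^B(X)=Y_eh_e^B(Y)$ unless $X_e\ne Y_e$, or some other pair $f\ni w$ has $B_f=1$ and $X_f\ne Y_f$. By (F1), the event $X_f\ne Y_f$ does not depend on $B_f$, for any $f\ni w$. Given $B_e=b$, the exception therefore has probability at most

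$$\alpha_e+p\sum_{f\ni w}\Pr(X_f\ne Y_f\mid B_e=b)\le\alpha_e+2pt(D+1).$$

Independence also gives $\mathbb E[Y_eh_e^B(Y)\mid B_e=b]=\mathbb E[Y_eh_e^P(Y)]$.

*Replacing $Y$ by $\bar x$.* Let $\lambda(x)=\sum_{f\succ_we}P_fx_f$. For every $x$, we have $|h_e^P(x)-\exp(-\lambda(x))|\le np^2=pD$.

By Lemma 6, changing one bit of $B$ changes $\lambda(X)$ by at most $2pt$. The Efron–Stein inequality gives $\operatorname{Var}\lambda(X)\le4p^2t^2nD$. Also $\mathbb E|\lambda(Y)-\lambda(X)|\le2ptD$. Hence

$$\big|\mathbb E[Y_eh_e^P(Y)]-\bar x_eh_e^P(\bar x)\big|\le\alpha_e+\mathbb E|h_e^P(Y)-h_e^P(\bar x)|\le\alpha_e+2pD+2ptD+2pt\sqrt{nD}.$$

Sum both errors with weight $p$ over all admissible pairs. Since $\sum_ep\,\alpha_e\le2tD^2$ and the weights sum to at most $nD$, the total is $O(TD^{5/2}\sqrt n)=O(D^4\sqrt n)=O(n/D)$. This proves (8).

For admissible $f$, let $\bar r_f=\mathbb E[r_f^B(X)\mid B_f=1]$. Taking expectations in (5) for the weights $B$ and using (F2) gives $\bar x_{t+1}=\Psi_P(\bar r)$. By (F1) and (8), $\|\bar r-r^P(\bar x)\|_P=O(n/D)$. Lemma 5 now gives the last claim. ∎

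**Lemma 11.** *In expectation over the reserves, $\|\bar x_{T+1}\|_P=O(n\sqrt D)$. In expectation over the reserves, $B$ and $\tau$, the offers held at round $\tau$ form a matching with $O(n^2/D)$ blocking pairs.*

*Proof.* By Lemmas 5, 9 and 10,

$$\|\bar x_{t+1}-u\|_P\le\|\bar x_t-u\|_P+\beta+O(n/D).$$

Since $\bar x_0=0$, this gives $\|\bar x_{T+1}\|_P\le2\|u\|_P+O(T(\beta+n/D))$. Lemma 8 proves the first claim. By (F1), $\|\bar x_t\|_P$ is also the expected number of offers made by round $t$.

The vectors $\bar x_t$ are nondecreasing and $\tau$ is uniform. So Lemma 10 gives

$$\mathbb E\|\Phi_P(\bar x_\tau)-\bar x_\tau\|_P\le O(n/D)+\mathbb E\|\bar x_{T+1}\|_P/T=O(n/D).\tag{9}$$

Two approximate fixed points have nearly the same holding probabilities. Indeed, Lemma 5 gives

$$\begin{aligned}\sum_w|H^P_w(u)-H^P_w(\bar x_\tau)|&\le\|u-\bar x_\tau\|_P-\|\Phi_P(u)-\Phi_P(\bar x_\tau)\|_P\\&\le\|\Phi_P(u)-u\|_P+\|\Phi_P(\bar x_\tau)-\bar x_\tau\|_P.\end{aligned}\tag{10}$$

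By (9) and Lemmas 8 and 9, this has expectation $O(n/D)$. We now bound three kinds of blocking pair.

*Case (A): the man is rejected in round $\tau$.* There are $O(n\sqrt D)$ rejections in the first $T$ rounds in expectation. So there are $O(n/D)$ such men in expectation, and each belongs to $n$ pairs.

*Case (B): the pair is inadmissible.* The woman has a reserve and prefers every edge of hers in $B$ to this pair. The pair can block only if she holds no offer. Given the reserves and $\tau$, she holds an offer with probability

$$\sum_{e\ni w}P_e\,\mathbb E[X_{\tau,e}h_e^B(X_\tau)\mid B_e=1].$$

By (8) and (10), the expected number of women with a reserve and no offer is at most $\mathbb E\beta+O(n/D)=O(n/D)$. Each belongs to $n$ pairs.

*Case (C): the pair $e$ is admissible and its man is not rejected in round $\tau$.* Either his latest offer is held, or he exhausted his edges earlier. He prefers $e$ to his outcome, so $X_{\tau,e}=1$. The woman has no better offer, so $h_e^B(X_\tau)=1$. By (8), the expected number of such pairs is at most

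$$\frac1p\Big(\mathbb E\sum_wH_w^P(\bar x_\tau)+O(n/D)\Big)=O(n/p)=O(n^2/D).\qquad∎$$

### C.5 Errors and sample complexity

*Proof of Lemma 3 for $n\ge D^{22}$.* For the analysis, draw in advance all the randomness used in opening both parts of every man. Also draw in advance the outcome of a reliable comparison for each woman and each two of her candidates. The algorithm pays only for what it uses.

**The ideal graph.** Give each candidate an ideal decision. It is accepted with probability exactly $1/8$ if both its claims are true, and is rejected otherwise. By Lemma 4, the actual and ideal decisions can be coupled, independently across candidates, to differ with probability at most $\gamma$.

An admissible pair lies in exactly one part, where it is a candidate with probability $8p$. Given the reserves and pivots, the ideal decisions therefore form a graph $B$ with independent $\mathrm{Bernoulli}(P_e)$ entries. In particular, $B$ is independent of the pivots given the reserves.

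**The effect of errors.** Call a man *faulty* if one of his decisions differs from the ideal one, or if one of his sorts errs. Call a woman *faulty* if one of her pre-drawn comparisons is wrong. Let $k$ be the number of candidate pairs that contain a faulty agent. An agent with $d$ candidates is faulty with probability $O(d^2\gamma)$, and $\mathbb Ed^3=O(D^3)$. Hence $\mathbb Ek=O(nD^3\gamma)$.

The actual execution is exact deferred acceptance for some graph and some orders. For a man, use the list that the algorithm builds. For a faulty woman, order her offers by the last round in which she held them, with those never held at the bottom. For any other woman, use her true order.

After deleting all edges at faulty agents, the actual and ideal graphs coincide, and so do the orders on their edges. Apply Lemma 6 to each deletion in each of the two markets. At any round up to $T$, their offered, rejected and held edges differ in $O(Tk)$ places. We have $\mathbb E[Tk]=O(n/D^2)$.

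Adding or removing one matched pair affects at most $2n$ potential blocking pairs, and Step 6 creates none. With Lemma 11, this proves the bound on blocking pairs.

**Cost of Steps 1–3.** The pilot costs $O(s^2\ell\log s)=O(D^{22}\log^2D)=O(nD)$. Reserves and pivots cost $O(n\sqrt D\log^2D)$.

Opening any part costs $O(D\log^2D)$ in expectation. A pivot is computed incorrectly with probability $O(D^{1/4}\gamma)$, so incorrect pivots add $O(n)$ to the expected cost. In the rest of the count we may use the correct pivots.

**Cost of the upper parts.** A man's $j$th best admissible woman lies in his upper part with probability $(1-j/n)^{D^{1/4}}$. His upper part therefore contains at most $n/D^{1/4}$ admissible women in expectation. Thus $O(D^{3/4})$ of his candidates satisfy both claims in expectation. They cost $O(\log^2D)$ each on average, including sorting. By Lemma 4, his remaining $O(D)$ candidates cost $O(1)$ each. The total is $O(nD)$.

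**Cost of the lower parts.** In the ideal run, $m$ opens a nonempty lower part only if $X_{T,(m,c_m)}=1$. A given admissible woman is his pivot with probability at most $D^{1/4}/n$, independently of $B$. By Lemma 11, the expected number of openings is at most

$$\frac{D^{1/4}}n\,\mathbb E\sum_{e\text{ admissible}}\bar x_{T,e}=D^{-3/4}\,\mathbb E\|\bar x_T\|_P=O(nD^{-1/4}).$$

The actual run has $O(Tk)$ additional openings, since a man who is not faulty behaves differently only if his rejected edges differ. Whether a part is opened is decided before its own randomness is used. The lower parts therefore cost $O(nD^{3/4}\log^2D)=O(nD)$ in expectation.

**Cost of the rounds.** Each offer requires at most one reliable comparison. There are $O(n\sqrt D)$ offers in expectation, which cost $O(n\sqrt D\log D)$.

All contributions are $O(nD)$. ∎

## D Some useful results

**Hellinger distance** (Bar-Yossef et al. 2004). Let $\mathsf h^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$.

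- $\mathsf h$ is a metric, and $\mathrm{TV}(\mu,\nu)\le\sqrt2\,\mathsf h(\mu,\nu)$.
- If a uniform bit selects whether a sample is drawn from $\mu$ or from $\nu$, the mutual information between the bit and the sample is at least $\mathsf h^2(\mu,\nu)$ bits.
- If $\Pi^{ab}$ is the transcript law of a randomized two-party protocol on input bits $a,b$, then $\mathsf h(\Pi^{00},\Pi^{11})=\mathsf h(\Pi^{01},\Pi^{10})$. This remains true with public coins when they are included in the transcript.

**Le Cam's inequality.** $\mathrm{TV}\big(\mathrm{Bin}(k,q),\mathrm{Poisson}(\lambda)\big)\le kq^2+|kq-\lambda|$.

**Efron–Stein inequality.** Let $f$ be a function of independent $\mathrm{Bernoulli}(q_i)$ variables. If changing one variable changes $f$ by at most $c$, then $\operatorname{Var}f\le c^2\sum_iq_i(1-q_i)$.
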